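\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\PW}[1]{PW$^{(#1)}$}

\begin{document}

\title{On Sex and Multiplicative Weights: A Proof with One Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textit{``The genes are not destroyed by crossing-over, they merely change partners and march on.''}
\flushright ---Richard Dawkins, 1976
\end{quote}

\begin{abstract}
\citet{MP15} proved that the allele frequencies of each gene in a sexual haploid population follow a multiplicative weights update, whether selection acts before recombination (SR) or after it (RS). Their theorem allows any number of genes, any fitness landscape, any recombination rate and any correlation between genes.

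We prove the full theorem with one displayed equation and three sentences. The SR case takes most of the work in the original proof, but it needs no calculation of its own: for any single gene, it reduces to the RS case with recombination rate zero. The ingredients are classical, and our contribution is this way of arranging them. We also give a direct derivation of the associated regret bound.
\end{abstract}

\section{Introduction}

A population that reproduces sexually can be viewed as a team of learning agents. Each gene is a player, its alleles are the available actions, and all players are paid the fitness of the genotype that they form together. \citet{CLPV14} proposed this view, and showed that under weak selection and independence between genes, the players use the multiplicative weights update algorithm (MWUA).

\citet{MP15} removed both assumptions. They defined a family \PW{\alpha} of multiplicative updates for correlated strategies, where $\alpha$ measures how much of the correlation a player ignores. Their main theorem states that at recombination rate $r$, allele frequencies follow \PW{0} if selection comes first (SR), and \PW{r} if recombination comes first (RS).

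Their proof treats the two dynamics separately, first for two genes and then for $k$ genes. The long part is SR with $k$ genes. It expands a sum over all pairs of parents and all $2^k$ inheritance patterns, splits the patterns into two classes, and rearranges each class until the average fitness factors out.

\subsection{Our Contribution}

We deduce the SR case from the RS case. The RS case is a single sum. Under SR, an offspring receives any given gene from one parent, and that parent has undergone selection and nothing else. Selection alone is the RS dynamics with $r=0$, so the sum that we need has already been computed.

This proves the correspondence at full strength, covering Propositions~1--3, Lemmas~1--2 and Corollaries~1--2 in the arXiv version of \citep{MP15}. No external result is used. The argument does not even use the independence of the two parents, on which the original factorization rests.

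\subsection{Related Work}

Two classical facts lie behind the theorem. The first is that selection multiplies the frequency of an allele by its relative marginal fitness; see \citet{Price70} for a very general form, and \citet{Burger00} for a textbook account. \citet{BNP14} discuss the relation between selection and MWUA. The second fact is that recombination preserves allele frequencies, which is part of the multilocus theory of \citet{Geiringer44}. \citet[Lemmas~1 and~3]{BB16} give a modern and more general version, in which recombination is a mixture of products of block marginals. Tracing a gene back to the parent it came from, as we do, is also a standard device in population genetics.

The closest precedent is found in annotations in the arXiv source file of \citep{MP15}, which are not typeset. They remark, without proof, that each inheritance pattern separately has the required marginal. They also note that the SR lemma has a two-line proof if two-parent crossover is replaced by a full shuffle of the genes. The first step in our proof of Proposition~\ref{th:SR} is a probabilistic form of these remarks. The annotations do not reduce one dynamics to the other.

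Other work concerns long-run behavior. \citet{EHN20} study convergence through potential games, and \citet{Weissman26} finds cycles and chaos in a continuous-time haploid model with three genes. We make no claims about convergence.

\section{Definitions}

We use the $k$-gene model of \citet[Appendix~A]{MP15}, in lighter notation.

\subsection{Population dynamics}

A \emph{genotype} is a vector $z=(z_1,\ldots,z_k)$, where $z_j$ is one of the $n_j$ alleles of gene $j$. Its \emph{fitness} is $w(z)\geq 0$. The population at time $t$ is an arbitrary distribution $P^t$ over genotypes, with marginals $x^t_1,\ldots,x^t_k$ and average fitness $\ol w^t=\sum_z P^t(z)w(z)$. Selection alone turns $P^t$ into
\[
Q^t(z)=w(z)P^t(z)/\ol w^t .
\]
Let $r\in[0,1]$ be the \emph{recombination rate}. The normalizing constant of the dynamics under discussion is assumed to be positive, since otherwise the next generation is undefined.

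\paragraph{Recombination before selection (RS)}
The next generation is
\begin{equation}\label{eq:RS}
P^{t+1}(z)=\frac{w(z)}{\ol w^t_R}\Bigl(r\prod_{l=1}^k x^t_l(z_l)+(1-r)P^t(z)\Bigr),
\end{equation}
where $\ol w^t_R$ makes the entries sum to one. When $r=0$ we have $\ol w^t_R=\ol w^t$ and $P^{t+1}=Q^t$.

\paragraph{Selection before recombination (SR)}
Draw two parents $X,Y$ from $Q^t$ and a uniformly random set of genes $J$, all independently. The offspring is $(X_J,Y_{-J})$: it takes the genes in $J$ from $X$, and the rest from $Y$. With $C^t$ denoting the distribution of the offspring, the next generation is
\begin{equation}\label{eq:SR}
P^{t+1}=2r\,C^t+(1-2r)\,Q^t .
\end{equation}
Meir and Parkes write $C^t$ out as
\[
C^t(z)=2^{-k}\sum_{J}\sum_{z'}Q^t(z_J,z'_{-J})\,Q^t(z'_J,z_{-J}).
\]
This is the same distribution. Given $J$, the vector $z'$ lists the alleles that are not passed on, so the inner sum visits each pair of parents with offspring $z$ exactly once.

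For $k=2$, the distribution $C^t$ is the average of $Q^t$ and the product of its two marginals, so Eq.~\eqref{eq:SR} is also the two-gene rule in their main text.\footnote{For $k>2$ and $r>1/2$, Eq.~\eqref{eq:SR} may have negative entries. Proposition~\ref{th:SR} and its proof hold regardless. When we speak of a \emph{trajectory}, we mean that every $P^t$ is a distribution, which is automatic in all other cases.} Table~\ref{tab:example} gives an example.

\begin{table}[t]
\centering
\begin{tabular}{c|cccc|c}
genotype & $(1,1)$ & $(1,2)$ & $(2,1)$ & $(2,2)$ & allele 1 of gene 1\\
\hline
fitness $w$ & $3$ & $1$ & $1$ & $1$ & \\
$P^0$ & $1/2$ & $0$ & $0$ & $1/2$ & $1/2$\\
\hline
$P^1$ under RS, $r=1/2$ & $9/14$ & $1/14$ & $1/14$ & $3/14$ & $5/7$\\
$P^1$ under RS, $r=0$ & $3/4$ & $0$ & $0$ & $1/4$ & $3/4$\\
$P^1$ under SR, $r=1/2$ & $21/32$ & $3/32$ & $3/32$ & $5/32$ & $3/4$
\end{tabular}
\caption{\label{tab:example}One generation from a fully correlated population. The last two rows are different populations with the same allele frequencies.}
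\end{table}

\subsection{Multiplicative updates in identical interest games}

Consider the game in which every gene picks an allele, and all receive the payoff $w(z)$. From now on fix an arbitrary gene $j$, and write $x^t$ for $x^t_j$. Write a genotype as $(a,b)$, where $a$ is the allele of gene $j$ and $b$ lists the other alleles.

After observing $P^t$, player $j$ can predict $b$ in two ways. She can use the conditional distribution $P^t(b\mid a)$,\footnote{If $x^t(a)=0$, let $P^t(\cdot\mid a)$ be any distribution. The identity $P^t(a,b)=x^t(a)P^t(b\mid a)$ still holds.} or ignore correlations and use $\pi^t(b)=\prod_{l\neq j}x^t_l(b_l)$. Mixing the two predictions gives action $a$ the utility
\begin{equation}\label{eq:g}
g^{t,(\alpha)}(a)=\sum_b w(a,b)\bigl(\alpha\,\pi^t(b)+(1-\alpha)P^t(b\mid a)\bigr).
\end{equation}
In \citep{MP15}, the cases $\alpha=0$ and $\alpha=1$ are denoted by $\ul g^t$ and $\ol g^t$. The \emph{parameter-free Polynomial Weights} algorithm \PW{\alpha} replaces the strategy $x^t$ by the distribution proportional to $x^t(a)\,g^{t,(\alpha)}(a)$.

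\section{Analysis of the RS dynamics}

We begin with RS, where the only calculation takes place.

\begin{proposition}[Meir and Parkes]\label{th:RS}
For every $k$, $w$, $P^t$ and $r\in[0,1]$, the RS dynamics satisfies
$x^{t+1}(a)=x^t(a)\,g^{t,(r)}(a)/\ol w^t_R$ for all alleles $a$.
\end{proposition}

\begin{proof}
Both terms of Eq.~\eqref{eq:RS} at $z=(a,b)$ have the factor $x^t(a)$. Summing over $b$,
\[
x^{t+1}(a)=\frac{x^t(a)}{\ol w^t_R}\sum_b w(a,b)\bigl(r\,\pi^t(b)+(1-r)P^t(b\mid a)\bigr)
=\frac{x^t(a)\,g^{t,(r)}(a)}{\ol w^t_R}.\qedhere
\]
\end{proof}

\section{Analysis of the SR dynamics}

We now obtain the SR case by setting $r=0$ in the RS case.

\begin{proposition}[Meir and Parkes]\label{th:SR}
For every $k$, $w$, $P^t$ and $r\in[0,1]$, the SR dynamics satisfies
$x^{t+1}(a)=x^t(a)\,g^{t,(0)}(a)/\ol w^t$ for all alleles $a$.
\end{proposition}

\begin{proof}
Given any $J$, the offspring copies gene $j$ from a parent whose distribution is $Q^t$. Hence $C^t$, and with it $P^{t+1}=2rC^t+(1-2r)Q^t$, has the same marginal on gene $j$ as $Q^t$. But $Q^t$ is the outcome of RS at rate zero, so by Proposition~\ref{th:RS} this marginal is $x^t(a)\,g^{t,(0)}(a)/\ol w^t$.
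\end{proof}

Both propositions apply to every gene in every generation, and their denominators do not depend on $a$. They therefore describe exactly the updates \PW{r} and \PW{0}, which completes the proof of the correspondence.

\begin{corollary}[Meir and Parkes]\label{th:main}
Take any fitness landscape, any $r\in[0,1]$, and a trajectory from any $P^0$. For every $t\geq 0$, the allele frequencies of each gene in $P^{t+1}$ equal the strategy that its player computes from $P^t$, using \PW{0} under SR and \PW{r} under RS.
\end{corollary}

As in the original theorem, the players observe the joint distribution $P^t$. The corollary does not say that the marginals alone determine the next generation.

\section{Regret}

Meir and Parkes derive a regret bound by rescaling the game and invoking a theorem on MWUA. One can instead multiply the updates together. This is the usual argument for Polynomial Weights \citep{CMS07}, and it handles both dynamics at once. Let $(g^t,v^t)$ stand for $(g^{t,(0)},\ol w^t)$ under SR, and for $(g^{t,(r)},\ol w^t_R)$ under RS. Summing either proposition over $a$ shows that $v^t=\sum_a x^t(a)g^t(a)$, the player's average utility.

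\begin{corollary}\label{th:regret}
Suppose that all fitness values lie in $[1-s,1+s]$, where $s\leq\frac12$. Along any trajectory, for every $T\geq1$ and every allele $a$ with $x^1(a)>0$,
\[
\frac1T\sum_{t=1}^T v^t\;\geq\;\frac1T\sum_{t=1}^T g^t(a)-s^2-\frac1T\ln\frac1{x^1(a)} .
\]
\end{corollary}

\begin{proof}
By the propositions, $1\geq x^{T+1}(a)=x^1(a)\prod_{t=1}^T g^t(a)/v^t$. Both $g^t(a)$ and $v^t$ are averages of fitness values, and so lie in $[1-s,1+s]$. Taking logarithms and using $u-u^2\leq\ln(1+u)\leq u$ for $u\geq-\frac12$,
\[
\sum_{t=1}^T(v^t-1)\;\geq\;\ln x^1(a)+\sum_{t=1}^T\ln g^t(a)\;\geq\;\ln x^1(a)+\sum_{t=1}^T\bigl(g^t(a)-1\bigr)-Ts^2 .
\]
Dividing by $T$ gives the claim.
\end{proof}

When $x^1$ is uniform, the last term of the bound is $\ln(n_j)/T$, as in Corollary~3 of \citep{MP15}. That form does need a condition on $x^1$. For example, let gene $j$ have two alleles, whose carriers have fitness $5/4$ and $3/4$ regardless of the other genes, and let $T=2$. As the initial frequency of the better allele tends to zero, the average regret tends to $1/2$, whereas $s^2+\ln(2)/2<0.41$.

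\section{Discussion}

\paragraph{In what sense is the proof simpler?}
Compared with \citep{MP15}, there is no separate treatment of two genes, no sum over parents, and no splitting or counting of inheritance patterns.

The shortest alternative that we know combines the classical facts and source annotations described under Related Work. It has three steps: compute the marginal after selection, marginalize the product distribution of each inheritance pattern, and compute the marginal under RS. We carry out only the third. The first is its special case $r=0$, and the second is replaced by asking which parent supplied the gene. The saving over this route is modest, and it involves no new principle of population genetics. Neither classical fact can be avoided altogether, since they are the cases $r=0$ and $w\equiv1$ of Proposition~\ref{th:SR} itself.

\paragraph{What does the proof use about sex?}
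The proof of Proposition~\ref{th:SR} needs only that each parent has distribution $Q^t$, and that the parent who supplies gene $j$ is chosen independently of the parents' genotypes. It therefore applies unchanged to any distribution of crossover patterns, to any number of parents, and to parents whose genotypes are correlated with each other.

\paragraph{Conclusions}
The two halves of the Meir--Parkes theorem are one identity, evaluated at two values of its parameter. The parameter $\alpha$ of \PW{\alpha} is the rate of the recombination that takes place between observing the population and selecting on it. This rate is $r$ under RS, and $0$ under SR.

\end{document}
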